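# A Phase Transition in the Expected Risk of Least Squares: Partially Linear Models with Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected excess risk of least squares in partially linear models with Gaussian noise, a bounded nonparametric part, and $d$ unconstrained coefficients, when $n/d\to\gamma>1$. The features are independent Bernoulli variables, standardized by their true means and variances, and there is no intercept. In the purely linear case, the risk conditional on the design converges in probability to its value for Gaussian features. We show that its expectation behaves very differently. For almost every sequence of success probabilities in a fixed interval $[a,b]\subset(0,1/2]$, the expected risk is $e^{\Theta(d^2)}$ whenever $\gamma<2$. For generic success probabilities that concentrate at a value $p\le1/10$, we find the exact exponent and the exact threshold,
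$$\gamma_*=1+\frac{H_{1/2}(p)}{H_\infty(p)},$$
where $H_{1/2}$ and $H_\infty$ are Rényi entropies. Above the threshold the expected risk is bounded. For $1/10<p\le1/2$ we locate the transition between $\gamma_*$ and $\gamma_*+1$. The phenomenon is arithmetic: it disappears when all success probabilities equal a fixed algebraic number.

## 1 Introduction

This paper is concerned with the expected risk of least squares in the partially linear model
$$Y=\langle\theta^*,\phi(X)\rangle+h^*(X)+\varepsilon,$$
where the coefficient vector is neither constrained nor penalized. Huang and Szepesvári [2014] proved a high-probability generalization bound for this practice. They also explained that the unconstrained part can damage the expected risk in a way that classical asymptotics does not detect. The damage comes from rare samples whose Gram matrix has a very small positive eigenvalue. We ask whether this happens for ordinary designs, and how many observations prevent it.

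For linear regression with Gaussian features, the expected excess risk is $\sigma^2d/(n-d-1)$ [Breiman and Freedman, 1983]. The limit $\sigma^2/(\gamma-1)$ is universal for the risk conditional on a design with independent entries; see Hastie et al. [2022]. Mourtada [2022] controls the expectation under a small-ball condition at all scales. That condition excludes every discrete design; see also Sarkar et al. [2026].

Estimates for discrete random matrices do not settle the question. From Rudelson and Vershynin [2009] to the sharp results of Hu et al. [2026], they contain an exponentially small term that accounts for exact singularity. Such a term does not distinguish a zero singular value, which the pseudoinverse ignores, from a tiny positive one.

We show that universality fails in expectation for standardized binary features, and that it fails over a whole interval of sample sizes. For features with frequency near $1/100$, the interval extends to $n\approx19d$.

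The reason is geometric. The centered design is nearly singular when all observations lie on a hyperplane that nearly contains the mean vector. The vertices of the cube span $e^{\Theta(d^2)}$ hyperplanes, and one of them passes within $e^{-\Theta(d^2)}$ of a generic point. This is far beyond the worst conditioning of a $0/1$ matrix, which is $e^{\Theta(d\log d)}$ [Alon and Vu, 1997]. The threshold is where this gain balances the probability of sampling the hyperplane.

Our lower bound combines the pairwise independence method of metric Diophantine approximation [Sprindžuk, 1979] with a construction of many hyperplanes that are spanned by vertices and have small coefficients. Our upper bound controls a Rényi entropy of the affine hull of the sample. Sorting subspaces by their probability follows Kahn et al. [1995] and Hunter et al. [2025]. The exact threshold requires an additional entropy inequality for linear images of a biased cube.

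## 2 Problem Setting and Notation

We observe $n$ independent copies of $(X,Y)$. The noise $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed. The feature vector $\phi(X)$ lies in $\mathbb R^d$, and $\|\theta^*\|\le1$. The function $h^*$ belongs to a class $\mathcal H$ of functions bounded in absolute value by $1$.

Let $\Phi$ be the $n\times d$ matrix with rows $\phi(X_i)$. We consider any measurable estimator
$$f_n=h_n+\langle\theta_n,\phi\rangle,\qquad h_n\in\mathcal H,\qquad \theta_n=\Phi^+\big(Y_i-h_n(X_i)\big)_{i\le n},$$
where $\Phi^+$ is the Moore–Penrose inverse. This includes empirical risk minimization with ties in $\theta$ broken by minimum norm. With $f^*=h^*+\langle\theta^*,\phi\rangle$, the expected excess risk is
$$\mathcal E_n=\mathbb E\|f_n-f^*\|_{L^2(P_X)}^2 .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Positive constants $c,C$ may depend on fixed parameters but not on $d$, which is always taken large enough. A *flat* is the affine hull of a nonempty subset of $\{0,1\}^d$. A *subset sum* of $w$ is a number $\langle w,x\rangle$ with $x$ a $0/1$ vector.

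For a discrete random variable with law $\nu$, let $H_{1/2}=2\log\sum_y\sqrt{\nu(y)}$ and $H_\infty=-\log\max_y\nu(y)$. For a Bernoulli variable with $p\le1/2$, we denote these by
$$u(p)=2\log\big(\sqrt p+\sqrt{1-p}\big),\qquad v(p)=-\log(1-p).$$
Both functions increase on $(0,1/2]$, and $u\ge v$.

## 3 Assumptions and Results

**Assumption 3.1.** As $d\to\infty$, $n/d\to\gamma\in(1,\infty)$. The coordinates of $\phi(X)$ are independent, centered, of unit variance, and bounded uniformly in $d$.

**Assumption 3.2 (Generic Binary Features).** We have $\phi_j(X)=(Z_j-p_j)/\sqrt{p_j(1-p_j)}$, with independent $Z_j\sim\mathrm{Bernoulli}(p_j)$. The vector $p=(p_1,\dots,p_d)$ is drawn uniformly from $[a_d,b_d]^d$ and then frozen. Here $a\le a_d<b_d\le1/2$ and $b_d-a_d\ge d^{-K}$, for fixed $a,K>0$.

The expectation in $\mathcal E_n$ is over the sample only. "Almost surely" refers to the draws of $p$, which may be coupled arbitrarily across $d$. For a fixed interval $[a,b]$, it therefore covers almost every sequence in $[a,b]^{\mathbb N}$.

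We call the risk *regular* if $\mathcal E_n$ is bounded and, when $\mathcal H=\{0\}$, converges to $\sigma^2/(\gamma-1)$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with a fixed interval $[a,b]$. Almost surely:*

*(i) if $\gamma<2$, then $\log\mathcal E_n=\Theta(d^2)$;*

*(ii) if $\gamma>2+u(b)/v(a)$, then the risk is regular.*

Our main result locates the transition when the interval shrinks to a point.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold with $a_d,b_d\to p_*$. Set $\gamma_*=1+u(p_*)/v(p_*)$. Almost surely:*

*(i) If $p_*\le1/10$, the risk is regular for $\gamma>\gamma_*$, while for $\gamma<\gamma_*$,*
$$\lim_{d\to\infty}\frac{\log\mathcal E_n}{d^2}=u(p_*)-(\gamma-1)v(p_*)>0. \tag{1}$$

*(ii) For every $p_*\le1/2$, the risk is regular for $\gamma>\gamma_*+1$. For $\gamma<\gamma_*$, the lower limit of $d^{-2}\log\mathcal E_n$ is at least the value in (1).*

For $p_*=1/10,\ 1/20,\ 1/100$, the threshold is approximately $5.46,\ 8.05,\ 19.06$. The next result shows that the cause is arithmetic.

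**Theorem 3.3.** *Let Assumption 3.1 hold, and let all features have the same fixed, finitely supported law.*

*(i) If all ratios of nonzero atoms are algebraic, then the risk is regular for every $\gamma>1$, and every fixed moment of $\|\Phi^+\|_F$ is bounded.*

*(ii) If $0$ is an atom and some ratio of nonzero atoms is transcendental, then for every $\gamma>1$ there is a fixed $k$ with $\mathbb E\|\Phi^+\|_F^k\ge e^{d^2}$.*

For example, take $n=5d$ and $\mathcal H=\{0\}$. If every $p_j$ equals $1/10$, the expected risk tends to $\sigma^2/4$. Generic perturbations of the $p_j$ of size $d^{-100}$ make it $e^{\Theta(d^2)}$.

## 4 Conclusions and Future Work

Independent, bounded, isotropic features do not make an unconstrained linear part safe in expectation. The responsible samples have probability $e^{-\Theta(d^2)}$, so neither simulation nor convergence in probability reveals them. The results concern the exact pseudoinverse and centering by the population means.

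An intercept, although orthogonal to the features in the population, removes the exponential growth. The design then becomes a $0/1$ matrix multiplied by a square matrix whose inverse has norm $O(\sqrt d)$. Lemma A.2 and the proof of Lemma A.1(i) give a polynomial bound on the risk for every $p\in[a,1/2]^d$ and every $\gamma>1$.

We do not determine the behavior at $\gamma=\gamma_*$. We expect Theorem 3.2(i) to hold for all $p_*\le1/2$, but have not proved this. The restriction enters only through Lemma D.2.

## A Appendix

We begin with facts used throughout. We then derive Theorems 3.1 and 3.2 from two propositions, prove those propositions, and finish with Theorem 3.3.

Suppose that a random vector has independent coordinates and that the points of a set $S$ are determined by their coordinates outside $B$. Conditioning on those coordinates shows that $S$ has probability at most the product of the largest atoms of the coordinates in $B$. We call this *Odlyzko's bound* [Odlyzko, 1988]. For an affine subspace of codimension $j$ over any field, one may take $|B|=j$.

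We also use the following known estimate [Litvak and Rivasplata, 2012; Dabagia and Fernandez, 2024]. If an $n\times d$ matrix has independent, centered, uniformly bounded entries of unit variance, and $n/d\to\gamma>1$, then its smallest singular value is at least $c\sqrt n$ with probability at least $1-e^{-cn}$. Let $\Omega$ be this event for $\Phi$.

**Lemma A.1 (Risk and Pseudoinverse).** *Under Assumption 3.1:*

*(i) $e^{-Cn}\,\mathbb E\|\Phi^+\|^2-9\le\mathcal E_n\le C(1+n\,\mathbb E\|\Phi^+\|^2)$;*

*(ii) if $\mathbb E[\|\Phi^+\|^2;\Omega^c]\le e^{-cd}$, then the risk is regular.*

*Proof.* Put $y_i=\varepsilon_i+h^*(X_i)-h_n(X_i)$, so that $\theta_n=\Phi^+\Phi\theta^*+\Phi^+y$. Since $\mathbb E\phi\phi^\top=I$,
$$\big|\,\|f_n-f^*\|_{L^2}-\|\Phi^+y\|\,\big|\le3.$$
The upper bound in (i) follows from $\|y\|\le\|\varepsilon\|+2\sqrt n$.

For the lower bound, let $\zeta$ be a unit left singular vector for the least positive singular value of $\Phi$. Given the design, $|\langle\zeta,\varepsilon\rangle|\ge2\sqrt n+1$ with probability at least $e^{-Cn}$. On this event $\|\Phi^+y\|\ge\|\Phi^+\|$.

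In (ii), boundedness follows from (i). When $\mathcal H=\{0\}$,
$$\mathcal E_n=\sigma^2\mathbb E\|\Phi^+\|_F^2+O(\mathbb P(\Omega^c)).$$
On $\Omega$ we have $\|\Phi^+\|_F^2=\sum_jD_j^{-2}\le C$, where $D_j$ is the distance of column $j$ from the span of the others. Given linearly independent other columns, $D_j^2$ is the quadratic form of a projection of rank $n-d+1$. By the Hanson–Wright inequality, it lies within $n^{2/3}$ of that rank except with probability $2e^{-cn^{1/3}}$. Thus $\|\Phi^+\|_F^2\to1/(\gamma-1)$ in probability. Bounded convergence on $\Omega$ and the hypothesis on $\Omega^c$ finish the proof. ∎

**Lemma A.2 (Algebraic Designs).** *Let $A$ be an $n\times d$ matrix with $n/d\to\gamma>1$ and independent entries in a fixed finite set $\mathcal A$ of real algebraic numbers. Suppose that, outside at most one column, no entry has an atom heavier than a fixed $q<1$. Then*
$$\mathbb P(\|A^+\|\ge n^t)\le e^{-ctn}\qquad(t\ge C).$$
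*In particular, every fixed moment of $\|A^+\|$ is polynomially bounded.*

*Proof.* We first use a dissociation argument of the kind familiar from inverse Littlewood–Offord theory [Tao and Vu, 2009]. Let $S\subset\mathcal A^d$, and let $y\in\operatorname{span}S$ be a unit vector with $|\langle x,y\rangle|\le\epsilon$ on $S$. Take a maximal set $B\subset[d]$ that supports no nonzero element of $S-S$. The points of $S$ are then determined by their coordinates outside $B$. We claim that
$$\epsilon\ge d^{-C(|B|+1)}. \tag{2}$$

For $j\notin B$, maximality gives a multiple $z_j$ of an element of $S-S$ that is supported on $B\cup\{j\}$ and has $j$th coordinate $1$. It satisfies $|\langle z_j,y\rangle|\le C\epsilon$. Define the linear map $Px=x-\sum_{j\notin B}x_jz_j$. For $x\in S$, the vector $Px$ is supported on $B$, and $|\langle Px,y\rangle|\le Cd\epsilon$. Its entries are sums of at most $d+1$ numbers from a fixed finite algebraic set.

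Choose a basis $Px_1,\dots,Px_k$ of $\operatorname{span}PS$, with $x_i\in S$ and $k\le|B|$. A nonzero $k\times k$ minor of this basis, multiplied by the $k$th power of a fixed integer, is an algebraic integer in a fixed number field. Its conjugates have modulus at most $d^{Ck}$ and their product has modulus at least one. Hence the minor, and so the least singular value of the basis, has size at least $d^{-Ck}$.

It follows that $Py=\sum_i\alpha_iPx_i$ with $\sum_i|\alpha_i|\le d^{C(k+1)}$. Now (2) follows from
$$1=\sum_{j\notin B}y_j\langle z_j,y\rangle+\langle Py,y\rangle.$$

Suppose next that $\|A^+\|\ge n^t$. Among the rows choose a basis $A_I$ of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. There is a unit vector $y$ in the row space with $\|A_Iy\|\le n^{-t}$, and it can be chosen as a function of $A_I$. All rows then lie in
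$$S=\{x\in\mathcal A^d:|\langle x,y\rangle|\le\sqrt d\,n^{-t}\},$$
and $y\in\operatorname{span}S$.

For fixed $I$, condition on $A_I$. By (2) and Odlyzko's bound, each other row lies in $S$ with probability at most $q^{ct}$ when $t\ge C$. A union bound over $I$ gives $2^nq^{ct(n-d)}$, which proves the lemma after enlarging $C$. ∎

## B The Proof of Theorems 3.1 and 3.2

Here we derive both theorems from the following propositions. Assumptions 3.1 and 3.2 are in force in Appendices B–D.

**Proposition B.1.** *Almost surely,*
$$\log\mathbb E\|\Phi^+\|^2\ge d\sum_ju(p_j)-(n-d)\sum_jv(p_j)-o(d^2).$$

Call a constant $\kappa$ *admissible* if one of the following holds:

- $\kappa>1+\limsup u(b_d)/v(a_d)$;
- $a_d,b_d\to p_*\le1/10$ and $\kappa>u(p_*)/v(p_*)$.

**Proposition B.2.** *Let $\kappa$ be admissible. Almost surely:*

*(i) if $\gamma>1+\kappa$, then $\mathbb E[\|\Phi^+\|^2;\Omega^c]\le e^{-cd}$ for all large $d$;*

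*(ii) if $\gamma\le1+\kappa$, then $\limsup d^{-2}\log\mathbb E\|\Phi^+\|^2\le(1+\kappa-\gamma)\limsup v(a_d)$.*

Proposition B.1 and Lemma A.1(i) give the lower bounds in both theorems. For Theorem 3.1, use $u\ge v$ to obtain the exponent $(2-\gamma)v(a)$.

The regularity statements follow from Proposition B.2(i) and Lemma A.1(ii), by choosing an admissible $\kappa<\gamma-1$. The remaining upper bounds follow from Proposition B.2(ii) and Lemma A.1(i). For (1), let $\kappa$ decrease to $u(p_*)/v(p_*)$. ∎

Both propositions are proved after a localization. Partition $[a_d,b_d]^d$ into equal cubes of side $\ell$, with $d^{-K-4}\le\ell\le d^{-3}$, and condition on the cube containing $p$. Fix a point $p^\circ$ of that cube, and let $\mu$ be the law of $Z$ at $p^\circ$.

Since $(1+\ell/a)^{nd}\to1$, the probability of any binary sample under $p$ is within a factor of two of its probability under $\mu^{\otimes n}$. All estimates below are uniform over the cubes.

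## C The Proof of Proposition B.1

We will find a hyperplane through the origin that is spanned by vertices of the cube and passes very close to $p$. The following lemma supplies the candidates.

Fix a small $\delta>0$, and put
$$U=\sum_{j\le d}u(p_j^\circ),\qquad m=\lfloor(1-10\delta)d\rfloor,\qquad d'=\lfloor(1-\delta)d\rfloor.$$
Constants multiplying $\delta$ in this section do not depend on $\delta$. Short vectors are padded with zeros when evaluated under $\mu$.

**Lemma C.1 (Many Spanned Hyperplanes).** *There are an integer $Q\ge e^{cd}$ and a finite set $G\subset\mathbb Z^{d'}$, with $|G|\ge2$, such that every $w\in G$ has these properties:*

*(i) $\|w\|_\infty\le2\sqrt m\,Q$, and every integer in $[-mQ,mQ]$ is a subset sum of $w$;*

*(ii) $w^\perp$ has a basis of $0/1$ vectors $x_i$ with*
$$|G|^2\prod_i\mu(x_i)\ge\exp(dU-C\delta d^2).$$

The proof is in Appendix C.1.

Condition on the coordinates $p_j$ with $j>d'+2$, and let $P$ be their sum. Then $c\delta d\le P\le d$. The variables $y_j=p_j/P$, $j\le d'+2$, are independent and uniform on intervals of length $\ell'=\ell/P$. Put $M=\lfloor\sqrt Q\rfloor$. For $w\in G$ and $1\le k\le M$, define
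$$S_{w,k}=\sum_{j\le d'}w_jy_j+My_{d'+1}+kMy_{d'+2}.$$
Let $E_{w,k}$ be the event that $S_{w,k}$ is within $\epsilon=1/|G|$ of an integer.

After discarding probability $O(1/(M\ell'))$, we may assume that the last two intervals have lengths that are multiples of $1/M$. Then $(My_{d'+1},My_{d'+2})$ is uniform on $(\mathbb R/\mathbb Z)^2$. Consequently each event has probability $2\epsilon$, and two events with different $k$ are independent.

Two events with the same $k$ and $w\ne w'$ can both occur only if $\langle w-w',y\rangle$ is within $2\epsilon$ of an integer. Some coefficient of this form is a nonzero integer, so their joint probability is at most $2\epsilon\cdot4\epsilon/\ell'$.

The number of events that occur therefore has mean $2M$ and variance at most $10M/\ell'$. By Chebyshev's inequality, some $E_{w,k}$ occurs except with probability $e^{-cd}$.

For such a pair, let $t$ be the integer nearest to $S_{w,k}$, and set
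$$\tilde w=(w,M,kM,-t,\dots,-t)\in\mathbb Z^d.$$
Almost surely $p$ is orthogonal to no nonzero integer vector, so
$$0<|\langle\tilde w,p\rangle|\le d/|G|. \tag{3}$$

Moreover, $|t|\le C\sqrt m\,Q/\delta\le mQ$. Thus the negative of each appended weight is a subset sum of $w$. This gives one new independent $0/1$ vector in $\tilde w^\perp$ for each appended coordinate. There are $O(\delta d)$ of them, each of $\mu$-mass at least $a^d$. We obtain a basis $x_1,\dots,x_{d-1}$ of $\tilde w^\perp$ that still satisfies the inequality in Lemma C.1(ii).

Consider the binary sample consisting of these $d-1$ vectors followed by $n-d+1$ zero vectors. Its centered rows span $\tilde w^\perp+\mathbb Rp=\mathbb R^d$. Each has inner product $-\langle\tilde w,p\rangle$ with $\tilde w$. By (3), $\Phi$ has full column rank and $\|\Phi^+\|\ge c|G|/d^2$.

Since $\mu(0)=\exp(-\sum_jv(p_j^\circ))$, this single sample gives
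$$\mathbb E\|\Phi^+\|^2\ge\exp\Big(dU-(n-d)\sum_jv(p_j^\circ)-C\delta d^2\Big).$$
Replacing $p^\circ$ by $p$ changes the exponent by $o(1)$. Apply the Borel–Cantelli lemma, and let $\delta\to0$ along a sequence. ∎

### C.1 The Proof of Lemma C.1

We plant most of the basis modulo a prime, lift it to the integers, and then complete it.

*Planting the basis.* Let $\mu'$ be the marginal of $\mu$ on the first $m$ coordinates, and put $U'=\sum_{j\le m}u(p_j^\circ)$. Then
$$\pi(x)=e^{-U'/2}\sqrt{\mu'(x)}$$
is a product law with success probabilities in $[c,1/2]$. Let $h\ge cm$ be its Shannon entropy, and let
$$T=\{x:|\log\pi(x)+h|\le m^{2/3}\}.$$
Hoeffding's inequality gives $\pi(T^c)\le2e^{-cm^{1/3}}$, and hence $|T|=e^{h+O(m^{2/3})}$.

Choose a prime $Q\in[e^{h-\delta m},2e^{h-\delta m}]$. Let $N=m-2\lceil\delta m\rceil$, and let $\Xi$ have $N$ independent rows of law $\pi$. With probability tending to one:

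(a) all rows belong to $T$;

(b) the first $m-\lceil\delta m\rceil$ columns have rank $N$ over $\mathbb F_Q$;

(c) the row space over $\mathbb F_Q$ contains at most $(3m)^s$ vectors from $\{0,\pm1\}^m$, where $s$ depends only on $\delta$ and $a$.

Property (a) is a union bound, and (b) follows by applying Odlyzko's bound row by row.

For (c) we adapt an argument of Odlyzko [1988]. Condition on the columns in (b). At most $3^m$ coefficient vectors $z$ make $z^\top\Xi$ ternary on these columns. Suppose that such a $z$ has at least $s$ nonzero entries. If a remaining column has success probability $q$, Fourier inversion and Hölder's inequality bound each atom of its inner product with $z$ by
$$\frac1Q\sum_{k=0}^{Q-1}\big|1-q+qe^{2\pi\mathrm ik/Q}\big|^s\le\frac1Q+\frac C{\sqrt s}.$$
For a large fixed $s$, all remaining coordinates are ternary with probability at most $4^{-m}$. A union bound excludes these $z$. The other coefficient vectors lie in at most $m^s$ subspaces of dimension $s$, each of which yields at most $3^s$ ternary vectors. This proves (c).

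*Counting the normals.* Given $\Xi$ satisfying (a)–(c), choose $w$ uniformly from its kernel in $\mathbb F_Q^m$. For $z$ outside the row space, $\langle w,z\rangle$ is uniform. This is the hashing property of subset sums used by Impagliazzo and Naor [1996].

Since $|T|/Q$ is exponentially large, (c) and Markov's inequality show that, with probability at least $1/2$,
$$\#\{x\in T:\langle w,x\rangle=0\}\le\frac{8|T|}Q,\qquad
\#\{(x,x')\in T^2:\langle w,x-x'\rangle=0\}\le\frac{8|T|^2}Q. \tag{4}$$
For a fixed $w$ satisfying (4), the probability that (a)–(c) hold and this $w$ is chosen is at most
$$\Big(\frac{8|T|}Qe^{-h+m^{2/3}}\Big)^NQ^{-(m-N)}=Q^{-m}e^{O(m^{5/3})}.$$
Thus at least $\exp(dh-C\delta d^2)$ distinct vectors satisfying (4) arise. For each, fix a matrix $\Xi$ that produces it, and represent its entries in $[0,Q)$.

*Lifting to the integers.* By (4) and Cauchy–Schwarz, the subset sums of $w$ occupy at least $Q/8$ residues. Appending a uniformly random residue squares the missed fraction in expectation, as in Erdős and Rényi [1965]. Hence $O(\log m)$ suitable further weights in $[0,Q)$ cover all residues. All subset sums so far lie in $[0,2mQ]$.

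Put $g=\lceil\sqrt m\rceil$. Append $g$ copies of each of $\pm Q$, and $3g$ copies of each of $\pm gQ$. These represent every multiple of $Q$ in $[-3mQ,3mQ]$. Property (i) now holds, and each row of $\Xi$ extends to a $0/1$ vector orthogonal to $w$ over the integers. These $N$ vectors are linearly independent by (b). The length of $w$ is now $m_1=m+O(\sqrt m)$.

*Completing the basis.* For each integer $|t|\le gQ$, choose a $0/1$ vector $y_t$ with $\langle w,y_t\rangle=t$. The vectors
$$y_{t+1}-y_t-y_1\quad(-gQ\le t<gQ),\qquad e_i-y_{w_i}\quad(i\le m_1)$$
span $w^\perp$. Indeed, they belong to $w^\perp$, and modulo their span we have $y_t=ty_1$ and $e_i=w_iy_1$. So the quotient has dimension at most one.

Choose $m_1-1-N$ of them that complete the planted vectors to a basis. Each has the form $x-x'-x''$ with $0/1$ vectors $x,x',x''$. For each, append two coordinates, with unit vectors $e',e''$ and weights $-\langle w,x'\rangle$ and $-\langle w,x''\rangle$. These weights have modulus at most $gQ$. Replace the basis vector by
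$$x'+e',\qquad x''+e'',\qquad x+e'+e''.$$
These are $0/1$ vectors orthogonal to the extended $w$. Their span contains $x-x'-x''$ and projects onto both new coordinates, so we again have a basis.

The length is now at most $m+4\delta m+O(\sqrt m)\le d'$. Pad $w$ with zero weights, and add the corresponding unit vectors to the basis.

Let $G$ be the resulting family. Its members differ in their first $m$ coordinates, so $|G|\ge\exp(dh-C\delta d^2)$. By (a), each planted basis vector has $\mu$-mass at least $\exp(U-2h-C\delta d)$. Each of the other $O(\delta d)$ vectors has mass at least $a^d$. Multiplying these estimates proves (ii). ∎

## D The Proof of Proposition B.2

Let $\mathbf F$ be the affine hull of the binary sample. For a proper flat $F$, write $P_F=\mu^{\otimes n}(\mathbf F=F)$. In this section we abbreviate
$$u=u(b_d),\qquad v=v(a_d),\qquad \rho=u/v.$$
The proposition reduces to the following estimate, proved in Appendix D.1.

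**Lemma D.1 (Sum over Flats).** *If $\kappa$ is admissible, then for every $s<1/2$ sufficiently close to $1/2$,*
$$\sum_{F\ \mathrm{proper}}P_F^s\le Cd^2\max_{v\le m\le dv}\exp\Big(\frac m2\big((1+\kappa)d-n\big)\Big).$$

Let $A$ be the binary sample matrix with a column of ones appended. Then $\Phi=AT$, where
$$T=\begin{pmatrix}I\\-p^\top\end{pmatrix}\operatorname{diag}\big(p_j(1-p_j)\big)^{-1/2}.$$
All singular values of $T$ are at least $2$, and $\ker T^\top$ is spanned by $(p,1)$.

If $\mathbf F=\mathbb R^d$, then $A$ is injective and $\|\Phi^+\|\le\|A^+\|$. Lemma A.2 and Cauchy–Schwarz give
$$\mathbb E[\|\Phi^+\|^2;\ \Omega^c,\ \mathbf F=\mathbb R^d]\le e^{-cd}. \tag{5}$$

For each proper flat, fix an affine function $\psi_F(x)=\langle w,x\rangle+t$ that vanishes on $F$, with $\|(w,t)\|=1$. Suppose that $\mathbf F=F$. Every unit vector $e$ in the row space of $A$ is orthogonal to $(w,t)$. The sine of its angle with $(p,1)$ is therefore at least $|\psi_F(p)|/\sqrt{d+1}$, and the same lower bound holds for $\|T^\top e\|$. Since $\psi_F(p)\ne0$ almost surely,
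$$\|\Phi^+\|\le\frac{\sqrt{d+1}\,\|A^+\|}{|\psi_F(p)|}.$$
For a small fixed $\eta>0$, Hölder's inequality and Lemma A.2 now yield
$$\mathbb E[\|\Phi^+\|^2;\ \mathbf F\ne\mathbb R^d]\le d^C\,\Gamma(p),\qquad
\Gamma(p)=\sum_{F\ \mathrm{proper}}\frac{P_F^{1-\eta}}{\psi_F(p)^2}. \tag{6}$$

Since $\psi_F$ vanishes at a vertex, $|t|\le\sqrt d\|w\|$. Hence some $|w_j|\ge1/(d+1)$. As $p$ varies over its cube, $\psi_F(p)$ has density at most $(d+1)/\ell$, so the average of $|\psi_F(p)|^{-(1-\eta)}$ is at most $d^C$.

Put $s=(1-\eta)^2/2$. By subadditivity, the average of $\Gamma^{(1-\eta)/2}$ is at most $d^C\sum_FP_F^s$. Markov's inequality shows that, outside probability $d^{-2}$,
$$\Gamma(p)\le\Big(d^C\sum_FP_F^s\Big)^{2/(1-\eta)}. \tag{7}$$
By Borel–Cantelli, (7) holds almost surely for all large $d$.

If $\gamma>1+\kappa$, Lemma D.1 bounds the sum by $e^{-cd}$, and (5)–(7) prove part (i). Otherwise it bounds the sum by
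$$\exp\big(\tfrac12(1+\kappa-\gamma)vd^2+o(d^2)\big).$$
The contribution of $\Omega$ to $\mathbb E\|\Phi^+\|^2$ is bounded, so letting $\eta\to0$ proves part (ii). ∎

### D.1 The Proof of Lemma D.1

We assign to each flat a subflat that carries much of its mass and is easy to span by sampling. The number of extensions of that subflat is controlled by an entropy.

Consider a proper flat $F_0=\{x:Lx=t\}$, where $L$ is linear of rank $j$. With $Z\sim\mu$, put
$$r=d-j,\qquad m=-\log\mu(F_0),\qquad H_L=H_{1/2}(LZ).$$
Odlyzko's bound gives $m\ge jv$. Since $H_L\le du$, we always have
$$jH_L\le m\rho d\le m\big((\rho+1)d-r\big).$$
The next lemma, proved in Appendix D.2, removes the added $1$.

**Lemma D.2 (Entropy Inequality).** *Let $0<p_*\le1/10$. If $[a_d,b_d]$ lies in a sufficiently small neighborhood of $p_*$, then every proper flat satisfies*
$$H_L\le\rho m+r(u-v).$$

In that case, $jv\le m$ gives $jH_L\le j\rho m+r(\rho-1)m=m(\rho d-r)$. Thus, for either kind of admissible $\kappa$, there is a fixed $\epsilon>0$ such that
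$$jH_L\le m\big((\kappa-\epsilon)d-r\big). \tag{8}$$

Fix a small $\omega>0$. The *core* of a proper flat $F$ is a subflat $F_0\subseteq F$ maximizing $\mu(F_0)e^{-\omega\dim F_0}$, with ties broken arbitrarily. In the notation above,
$$\mu(F)\le e^{\omega j-m}.$$

A subflat of codimension $i$ inside a core has relative mass at most $e^{-\omega i}$. Thus $r+1$ independent points span a given $r$-dimensional core with probability at least $\mu(F_0)^{r+1}\prod_{i\ge1}(1-e^{-\omega i})$. These events are disjoint for distinct cores of the same dimension. Hence
$$\sum_{\text{cores }F_0}\mu(F_0)^{\dim F_0+1}\le Cd. \tag{9}$$

*Cores with $m\le dv$.* Let $F$ have core $F_0$ and dimension $r+k$, where $0\le k<j$. If $\mathbf F=F$, some $k$ observations together with $F_0$ span $F$, and all the others lie in $F$. Therefore
$$P_F\le n^j\,e^{(\omega j-m)(n-j)}\;\mathbb P(F_0\text{ and }k\text{ independent points span }F).$$
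The last event is determined by the images of the $k$ points under $L$. By subadditivity, the sum over $F$ of the $s$th powers of these probabilities is at most
$$\Big(\sum_y\mathbb P(LZ=y)^s\Big)^k\le\exp\Big(\frac{jH_L}2+C\big(\tfrac12-s\big)jd\Big).$$
Here we used that every atom of $LZ$ has mass at least $a^d$.

Recall that $j\le m/v$. Take $\omega$ and $1/2-s$ small in terms of $\epsilon$, and sum over $k$. The total of $P_F^s$ over flats with core $F_0$, divided by $\mu(F_0)^{r+1}$, is then at most
$$d\exp\Big(rm-\frac{m(n-j)}2+\frac{jH_L}2+\frac{\epsilon md}2\Big).$$
By (8) and $r+j=d$, this is at most $d\exp\big(\frac m2((1+\kappa)d-n)\big)$. Summing with (9) gives the required bound.

*Cores with $m>dv$.* These flats satisfy $\mu(F)\le e^{(\omega-v)d}$. A sample spanning a proper flat contains $d$ observations that span it, so
$$P_F\le2^ne^{(\omega-v)d(n-d)}\;\mathbb P(d\text{ independent points span }F).$$
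The sum of the $s$th powers of the last probabilities is at most $(\sum_x\mu(x)^s)^d$. The total contribution is therefore at most
$$\exp\Big(\frac{d^2u-(n-d)dv}2+C\big(\omega+\tfrac12-s\big)d^2+O(d)\Big).$$
Since $\kappa$ exceeds $\rho$ by a fixed amount, this is bounded by the term $m=dv$ in the lemma when $\omega$ and $1/2-s$ are small. ∎

### D.2 Proof of the Entropy Inequality (Lemma D.2)

A heavy fiber of $L$ forces many collisions, which we detect by adding an independent point of that fiber. Austrin et al. [2015] used this adder-channel idea for subset sums.

Write $H$ for Shannon entropy, $D$ for relative entropy, and $\mathrm{kl}$ for its Bernoulli version. Within this proof, let $p_i$ stand for $p_i^\circ$, and put
$$\lambda_i=\log\frac{1-p_i}{p_i},\qquad \lambda=\min_i\lambda_i.$$
The function $u(\cdot)$ is concave, $v(\cdot)$ is convex, and both vanish at zero. So their ratio decreases. It exceeds $4$ at $1/10$, and we may therefore assume $\rho\ge4$.

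Choose a set $B$ of $j$ linearly independent columns of $L$. Let $N$ be its complement, so that $|N|=r$. Let $x'$ have law $\mu$ conditioned on $F_0$. Put $\beta_i=\mathbb Ex_i'$ and $\Delta=D(x_N'\,\|\,Z_N)$. Since $x_N'$ determines $x_B'$,
$$m=\Delta+\sum_{i\in B}\big(v(p_i)+\lambda_i\beta_i\big)\ge\Delta+jv+\lambda\sum_{i\in B}\beta_i. \tag{10}$$
Also,
$$H(x_N')=\sum_{i\in N}\big(v(p_i)+\lambda_i\beta_i\big)-\Delta,\qquad
\Delta\ge\sum_{i\in N}\mathrm{kl}(\beta_i,p_i). \tag{11}$$

The vector $x_B'$ lies in an affine space of dimension at most $r$, so at most $r$ of its coordinates determine it. A Bernoulli variable of mean $\beta$ has entropy at most $z\beta+\log(1+e^{-z})$ for every $z$. Consequently,
$$H(L_Nx_N')=H(x_B')\le\rho\lambda\sum_{i\in B}\beta_i+re^{-4\lambda}. \tag{12}$$

Next, tilt the law of $Z_N$ by a function of $L_NZ_N$ so that the law of the image becomes proportional to the square root of its original law. Let $x$ have this tilted law, independently of $x'$, and put $\alpha_i=\mathbb Ex_i$. Direct substitution gives
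$$H_{1/2}(L_NZ_N)=H(L_Nx)-D(x\,\|\,Z_N).$$
Since $LZ$ is a function of the independent pair $(Z_B,L_NZ_N)$,
$$H_L\le ju+H(L_Nx)-\sum_{i\in N}\mathrm{kl}(\alpha_i,p_i). \tag{13}$$

The chain rule and independence give
$$\begin{aligned}
H(x+x_N')&=H\big(L_N(x+x_N')\big)+H\big(x+x_N'\mid L_N(x+x_N')\big)\\
&\ge H(L_Nx)+H(x_N')-H(L_Nx_N').
\end{aligned} \tag{14}$$
For the inequality, condition the first entropy on $x'$ and the second on $x$. Combining (10)–(14) with subadditivity of entropy and $\rho\ge4$, we obtain
$$H_L-\rho m\le\sum_{i\in N}\big(J_i-v+e^{-4\lambda}\big), \tag{15}$$
where
$$J_i=H(x_i+x_i')-\mathrm{kl}(\alpha_i,p_i)-\lambda_i\beta_i-3\,\mathrm{kl}(\beta_i,p_i).$$

It remains to prove a scalar estimate. Put $\tau_i=e^{-\lambda_i/2}$. The Gibbs variational inequality gives
$$\begin{aligned}
H(x_i+x_i')&\le\log(1+\tau_i+\tau_i^2)+(\alpha_i+\beta_i)\lambda_i/2,\\
\alpha_i\lambda_i/2-\mathrm{kl}(\alpha_i,p_i)&\le\log\big((1-p_i)(1+\tau_i)\big),\\
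-\beta_i\lambda_i/2-3\,\mathrm{kl}(\beta_i,p_i)&\le3\log\big(1-p_i+p_i\tau_i^{1/3}\big).
\end{aligned}$$
Since $u(p_i)=\log((1-p_i)(1+\tau_i)^2)$, adding these yields
$$J_i\le u(p_i)+\frac{\tau_i^2}{1+\tau_i}-3p_i(1-\tau_i^{1/3}).$$

At $p_*\le1/10$ we have $\tau\le1/3$ and $p_*=\tau^2/(1+\tau^2)$. We claim that
$$\frac{\tau^2}{1+\tau}+\tau^8<3p_*(1-\tau^{1/3}).$$
After division by $p_*$, this reads
$$\frac{1+\tau^2}{1+\tau}+\tau^6(1+\tau^2)<3(1-\tau^{1/3}).$$
For $\tau\le1/4$, the left side is below $1.01$ and the right side exceeds $1.1$. For $1/4\le\tau\le1/3$, the left side is below $0.90$ and the right side exceeds $0.91$.

By continuity, $J_i+e^{-4\lambda}\le u(p_i)\le u$ when all $p_i$ lie in a small neighborhood of $p_*$. Substituting into (15) proves the lemma. ∎

## E The Proof of Theorem 3.3

For part (i), rescale the atoms to be algebraic. Lemma A.2 and Cauchy–Schwarz give $\mathbb E[\|\Phi^+\|_F^k;\Omega^c]\le e^{-cd}$ for every fixed $k$. On $\Omega$, the Frobenius norm is bounded. Lemma A.1(ii) gives regularity.

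For part (ii), rescale so that $0$, $1$ and a transcendental number $\alpha$ are atoms. Put $g=\lfloor d/6\rfloor$ and $m=d-3g$. Let $w\in\mathbb Z^{3g}$ consist of the triples $(2^i,2^i,-2^i)$ for $0\le i<g$.

Let $G$ be the $3g\times(3g-1)$ matrix whose columns are
$$e_{i,1}+e_{i,3},\quad e_{i,2}+e_{i,3}\quad(i<g),\qquad e_{i,1}+e_{i,2}+e_{i+1,3}\quad(i<g-1).$$
Its left kernel is spanned by $w$. Let $W$ be the $m\times(m+1)$ matrix with rows $\alpha e_i+e_{i+1}$. Its kernel is spanned by $z=(1,-\alpha,\dots,(-\alpha)^m)$.

The pigeonhole principle gives a nonzero $y\in\mathbb Z^{m+1}$ with $\|y\|_\infty<2^g$ and $|\langle y,z\rangle|\le C^m2^{-gm}$. This inner product is nonzero because $\alpha$ is transcendental. Each coordinate of $y$ is a subset sum of $w$, so $w^\top B=y^\top$ for some $0/1$ matrix $B$. Consider the $d\times d$ matrix
$$M=\begin{pmatrix}G&B\\0&W\end{pmatrix}.$$

The first block of a left null vector of $M$ must be a multiple of $w$. Since $y$ is outside the row space of $W$, and $W$ has independent rows, such a vector is zero. Thus $M$ is invertible.

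Choose $\zeta$ so that $W^\top\zeta$ is the projection of $y$ onto the row space of $W$. Then
$$\|(w^\top,-\zeta^\top)M\|=|\langle y,z\rangle|/\|z\|\le e^{-cd^2},$$
so $\|M^{-1}\|\ge e^{cd^2}$. The design consisting of $M$ followed by zero rows has probability at least $e^{-Cd^2}$. A sufficiently large fixed moment therefore exceeds $e^{d^2}$. ∎

## References

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 79, 1997.

P. Austrin, P. Kaski, M. Koivisto, and J. Nederlof. Subset sum in the absence of concentration. *STACS*, 2015.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.*, 78, 1983.

M. Dabagia and M. Fernandez. The smallest singular value of inhomogeneous random rectangular matrices. arXiv preprint, 2024.

P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 14, 1965.

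T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 2022.

X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.

R. Huang and Cs. Szepesvári. A finite-sample generalization bound for semiparametric regression: partially linear models. *AISTATS*, 2014.

Z. Hunter, M. Kwan, L. Sauermann, and M. Sawhney. On random matrices with large corank. arXiv:2510.12933, 2025.

R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 9, 1996.

J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 8, 1995.

A. E. Litvak and O. Rivasplata. Smallest singular value of sparse random matrices. *Studia Math.*, 212, 2012.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

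A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

P. Sarkar, K. Khare, and S. Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: applications and limitations. arXiv:2602.21487, 2026.

V. G. Sprindžuk. *Metric Theory of Diophantine Approximations*. Winston, 1979.

T. Tao and V. H. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169, 2009.
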